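# The Limits of the Calculus of Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proper losses can be combined by $M$-sums, dual $M$-sums and antipolars, and the rule that combines $m$ losses is itself a proper loss on $m$ outcomes. We determine how much of the space of $n$-outcome losses this calculus reaches when $2\le m<n$ and the combining losses are arbitrary. First, every normalised proper loss is within mean error $\epsilon$ of a formula with $O(\epsilon^{-(n-m)/2})$ operations, and for mixable losses the error is uniform. Second, the exponent is optimal: a single mixable loss needs that many operations, up to logarithmic factors, for every small $\epsilon$, every $m<n$ and every depth of nesting. Third, we construct an explicit, infinitely differentiable, strictly proper loss on $n$ outcomes which cannot be built from losses on fewer outcomes at all. It yields, in each dimension $D\ge4$, a convex cone with no lift over any finite product of cones of dimension less than $D$. The neighbourliness obstruction to such lifts reaches only dimension $(D-1)/2$.

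**Keywords:** proper losses, $M$-sums, antipolars, antinorms, mixability, metric entropy, formula size, conic lifts, Hilbert's thirteenth problem.

## 1 Introduction

A binary proper loss is specified by a concave function of one variable, and is easy to draw and to tune. A loss on many outcomes is not. One would therefore like to assemble large losses from small ones.

Williamson and Cranko (2023) supply a calculus for doing so. It has three ingredients:

1. the *$M$-sum*, which feeds the conditional Bayes risks of $m$ losses into the Bayes risk $M$ of a further loss on $m$ outcomes;
2. the *dual $M$-sum*, which does the same after dividing the probability vector optimally among the $m$ losses;
3. the *antipolar*, a duality which exchanges the first two operations.

Each of these preserves properness. With $m=n$, every loss on $n$ outcomes is trivially an $M$-sum of constant losses, since $M$ can be its own Bayes risk. The question of substance is what can be built with $m<n$. The familiar examples are encouraging: the logarithmic, Brier, concave norm and Cobb–Douglas losses all have short formulas with $m=2$.

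We show that these examples are special. The worst-case number of $m$-ary operations in a formula which approximates an $n$-outcome loss to accuracy $\epsilon$ is
$$
\epsilon^{-(n-m)/2}
$$
up to logarithmic factors. A simple construction attains this, by tabulating $m$-outcome slices of the loss over a grid in the remaining $n-m$ coordinates. No choice of combining losses, and no depth of nesting, improves the exponent. Exact representation can fail for an infinitely differentiable loss even when $m=n-1$.

The paper proceeds as follows. Section 2 fixes notation and defines formulas and circuits. Section 3 gives the construction from slices (Theorem 6), and Section 4 proves the matching lower bound (Theorem 10). Section 5 presents the smooth loss which lies outside the calculus (Theorem 14) and the consequence for conic lifts (Corollary 15). Section 6 concludes.

### 1.1 Context, Earlier Work and Scope

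Our question is a convex relative of Hilbert's thirteenth problem. Kolmogorov (1957) and Arnold (1957) showed that continuous functions of two variables generate all continuous functions on a cube. Vitushkin (1954) showed that this fails in classes of finite smoothness, and Kolmogorov and Tikhomirov (1959) explained the failure by comparing metric entropies. We borrow that strategy, together with the entropy bound for convex sets of Bronshtein (1976).

The classical comparison does not give either of our lower bounds. It lets errors accumulate with depth, which here yields only the exponent $(n-m)/(m+1)$. It also gains nothing from an infinitely differentiable target. We meet the first difficulty by describing each combining loss almost exactly in one of its arguments, at logarithmic extra cost. We meet the second by showing that the calculus splits the regret into *nonnegative* terms, which survive arbitrary magnification.

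The closest results on exact representation concern lifts of convex cones (Gouveia et al., 2013). Extending work of Fawzi (2019) and Averkov (2019), Saunderson (2020) proved that a cone which is $k$-neighbourly on arbitrarily large sets of extreme rays has no lift over a finite product of $k$-dimensional cones. By Radon's theorem such a cone has dimension at least $2k+1$. For a $D$-dimensional cone this method therefore excludes factors of dimension at most $(D-1)/2$, and it says nothing about three-outcome losses built from binary ones. We exclude every dimension below $D$. Saunderson's examples, unlike ours, are semialgebraic, and his obstruction also covers large cones with short chains of faces. In the positive direction, Scheiderer (2025) showed that three-dimensional cones suffice for compact convex semialgebraic sets whose boundary is Nash-smooth and positively curved.

Several tools come from elsewhere. Counting normalised factorisations is the method of Rothvoß (2013) and Briët et al. (2015); see also Brown et al. (2025). In those works the cone is fixed, whereas ours are arbitrary and must be counted too. Heavy and light edges are due to Sleator and Tarjan (1983). Approximation that is exact in one coordinate appears in multiobjective optimisation (Herzel et al., 2021). The mean error estimate in Section 3 is close to those of Bonito et al. (2026) for multilinear interpolation of convex functions.

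Our matching bounds are for formulas. They persist when subexpressions may be shared, provided the fully expanded formula has length $\exp(\epsilon^{-o(1)})$. For unrestricted sharing we prove a polynomial lower bound which does not match the upper bound.

## 2 Preliminaries

### 2.1 Basic Notation

Throughout, $2\le m<n$ and $d:=n-1$. We write $[k]:=\{1,\dots,k\}$, $\mathbf 1$ for the all ones vector and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are componentwise. The closed probability simplex in $\mathbb R^n$ is $\Delta_n$, or simply $\Delta$. The norms $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^\infty}$ refer to the uniform probability measure on $\Delta$. Positive constants $c,C$ depend only on $n$ unless stated otherwise, and may change from line to line.

### 2.2 Antinorms and Proper Losses

An *antinorm* is a continuous, concave, 1-homogeneous function $f\colon\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ which is not identically zero. Let $\mathcal A_n$ be the set of antinorms on $\mathbb R^n_{\ge0}$. They are superadditive and nondecreasing, and
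$$
f(\mathbf 1)\min_y p_y\le f(p)\le f(\mathbf 1)\max_y p_y. \tag{1}
$$

Antinorms are the conditional Bayes risks of proper losses (Williamson and Cranko, 2023, Section 3). The loss $\ell$ is a selection of the superdifferential of $f$ on the open orthant, so $\langle\ell(q),p\rangle\ge f(p)$ with equality at $p=q$. The difference $\langle\ell(q),p\rangle-f(p)$ is the *regret*. We compare losses through their Bayes risks. Note that $\|f-g\|_{L^\infty}$ is the Hausdorff distance, in the maximum norm, between the two superprediction sets.

The *antipolar* of $f$ is
$$
f^\diamond(x):=\inf\{\langle x,p\rangle : p\ge0,\ f(p)\ge1\}.
$$
It is an antinorm,¹ with $f^{\diamond\diamond}=f$ and $\langle x,p\rangle\ge f^\diamond(x)f(p)$ (Barbara and Crouzeix, 1994). The definition gives $f^\diamond(\ell(q))=1$ and $f^\diamond(\mathbf 1)=1/\max_\Delta f$. The *linear* antinorms $\langle a,\cdot\rangle$, with $0\ne a\ge0$, are the Bayes risks of constant losses. Their antipolars are $x\mapsto\min\{x_y/a_y: a_y>0\}$.

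Let $H(p):=-\sum_y p_y\log p_y$ be the Bayes risk of log loss. We call $f$ *mixable* if $H-f$ is concave on $\Delta$. For smooth strictly proper losses this is Vovk's mixability with learning rate 1 (van Erven et al., 2012).

> ¹ A finite, upper semicontinuous, concave function on the orthant is continuous (Rockafellar, 1970, Theorem 10.2).

### 2.3 $M$-Sums

For $M\in\mathcal A_m$ and $f_1,\dots,f_m\in\mathcal A_n$, the *$M$-sum* and *dual $M$-sum* are
$$
\begin{aligned}
\oplus_M(f_1,\dots,f_m)(p)&:=M(f_1(p),\dots,f_m(p)),\\
\oplus^*_M(f_1,\dots,f_m)(p)&:=\max\Big\{M(f_1(p^1),\dots,f_m(p^m)) : p^i\ge0,\ \sum_i p^i=p\Big\}.
\end{aligned}
$$
Both are antinorms. The following duality is from Williamson and Cranko (2023, Section 6.8). We give the short proof in our notation.

**Lemma 1.** $\big(\oplus_M(f_1,\dots,f_m)\big)^\diamond=\oplus^*_{M^\diamond}(f_1^\diamond,\dots,f_m^\diamond)$.

*Proof.* Call the right side $G$. Since $M^\diamond$ is nondecreasing,
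$$
G^\diamond(p)=\inf_{M^\diamond(\mu)\ge1}\ \sum_i\ \inf_{f_i^\diamond(x^i)\ge\mu_i}\langle x^i,p\rangle
=\inf_{M^\diamond(\mu)\ge1}\sum_i\mu_if_i(p)=M(f_1(p),\dots,f_m(p)).
$$
Now take antipolars. ∎

### 2.4 Formulas and Circuits

An *$m$-ary circuit* is a finite directed acyclic graph with one output, to which every node is connected. Each node computes an element of $\mathcal A_n$ and is of one of three kinds:

- a *leaf*, carrying any linear antinorm;
- an antipolar of an earlier node;
- a *gate*, applying $\oplus_M$ or $\oplus_M^*$ to $m$ earlier nodes, with any $M\in\mathcal A_m$.

Different gates may use different $M$. Smaller arities are included, because $M$ may ignore some arguments. A *formula* is a circuit which is a tree.

The *size* $N\ge1$ is the number of gates, so leaves and antipolars are free. The *length* $\Lambda$ is the number of paths from a leaf to the output. This is the number of leaves after all shared subexpressions have been written out. A formula has $\Lambda\le mN$, and every circuit has $2\le\Lambda\le m^N$. The *cost* of a circuit is
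$$
W:=N(\log_2\Lambda)^{(m-1)/2}.
$$

**Example 2.** Let $H_2$ be the 1-homogeneous extension of the binary entropy. On $\Delta$,
$$
H(p)=\sum_{y<n}H_2(p_y,\ p_{y+1}+\dots+p_n),\qquad 1-|p|^2=\sum_y M\Big(p_y,\sum_{y'\ne y}p_{y'}\Big),
$$
where $M(u)=u_1u_2/(u_1+u_2)$. Thus the logarithmic and Brier losses have binary formulas of size $O(n)$. So do the concave norm and Cobb–Douglas losses, by iterating their two-outcome versions.

### 2.5 Convex Sets and Bumps

Both lower bounds use the following result.

**Lemma 3** (Bronshtein, 1976). *Let $k\ge2$ and $0<\eta\le1$. The nonempty compact convex subsets of $[0,1]^k$ can be partitioned into at most $\exp(C_k\eta^{-(k-1)/2})$ classes, so that two sets in one class are at Hausdorff distance at most $\eta$ in the maximum norm.*

Our examples use the coordinates $x=(p_1,\dots,p_d)$, which identify $\Delta$ with $X:=\{x\ge0:\sum_i x_i\le1\}$.

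**Lemma 4.** *Let $F\colon X\to[0,\frac12]$ be continuous, and $C^2$ on the interior with all Hessian eigenvalues in $(0,1]$. Then $f(p):=1-F(x)$ extends homogeneously to a mixable antinorm. Its loss is strictly proper, and its regret is the Bregman divergence*
$$
\mathrm B_F(x,x')=F(x)-F(x')-\langle\nabla F(x'),x-x'\rangle .
$$

*Proof.* The function $f$ is positive and concave on $\Delta$, and strictly concave on the interior. The expected loss $\langle\ell(q),\cdot\rangle$ is its tangent at $q$. The Hessian of $-H$ is $\operatorname{diag}(1/x_i)+\mathbf 1\mathbf 1'/p_n$, which dominates the identity. Hence $H+F$ is concave. ∎

We perturb such functions by bumps, as is usual in entropy lower bounds (Bronshtein, 1976; Guntuboyina and Sen, 2013). Fix a nonnegative $C^\infty$ function $\phi$ with compact support in $(-\frac12,\frac12)^d$ and Hessian of operator norm at most $\frac12$. We require that it attains its maximum $\gamma\in(0,\frac12)$ at the origin.

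A *pattern of side $k$* is an element $\sigma\in\{0,1\}^{[k]^d}$. Given such a pattern and an interval $I=[a,a+(k+1)h]$, put
$$
\Phi_{I,\sigma}(x):=h^2\sum_{z\in[k]^d}\sigma_z\,\phi\Big(\frac{x-a\mathbf 1}{h}-z\Big). \tag{2}
$$
The summands have disjoint supports in the interior of $I^d$. The Hessian of $\Phi_{I,\sigma}$ therefore has norm at most $\frac12$.

## 3 Building Losses from Slices

An $m$-outcome slice of a loss can be stored in a single gate, and dual sums interpolate between slices. Since a Bayes risk can be steep at the boundary, we use the graded grid
$$
G_k:=\{\sin^2(\pi j/2k): 0\le j\le k\},\qquad k\ge2 .
$$
Let $\mathcal I\psi$ be the piecewise linear interpolant of $\psi\colon[0,1]\to\mathbb R$ on $G_k$. Equivalently $\mathcal I\psi(t)=\mathbb E\psi(\hat t)$, where $\hat t$ has mean $t$ and is supported on the grid points adjacent to $t$.

**Lemma 5.**

1. *If $\psi\colon[0,1]\to[0,1]$ is continuous and concave, then $\int_0^1(\psi-\mathcal I\psi)\le\pi^2/k^2$.*
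2. *If $\psi(t)=H_2(t,1-t)$, then $\psi-\mathcal I\psi\le\pi^2/k^2$ everywhere.*

*Proof.* Let $a=\sin^2\alpha<b=\sin^2\beta$ be adjacent grid points. Then
$$
b-a=\int_\alpha^\beta2\sin\theta\cos\theta\,d\theta\le\frac\pi k\sqrt{b(1-a)}.
$$
For $t\in[a,b]$ we have $t-a\le t(b-a)/b$ and $b-t\le(1-t)(b-a)/(1-a)$. Multiplying gives
$$
(t-a)(b-t)\le\pi^2k^{-2}\,t(1-t). \tag{3}
$$

For claim 1, let $\mu$ be the nonnegative measure $-\psi''$ on $(0,1)$. The error on $[a,b]$ is $\frac12\int_a^b(t-a)(b-t)\,\mu(dt)$. By (3) the total is at most $\pi^2k^{-2}\cdot\frac12\int t(1-t)\,\mu(dt)$. The last factor is the area between $\psi$ and its chord over $[0,1]$, which is at most 1.

For claim 2, $\psi(t)-\mathbb E\psi(\hat t)$ is the expected Kullback–Leibler divergence of $\mathrm{Bernoulli}(\hat t)$ from $\mathrm{Bernoulli}(t)$. It is at most the expected $\chi^2$-divergence, which equals $(t-a)(b-t)/(t(1-t))$. Apply (3). ∎

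**Theorem 6** (Construction). *Let $f\in\mathcal A_n$ and $0<\epsilon<1$. There is an $m$-ary formula of size at most $C\epsilon^{-(n-m)/2}$, computing some $g\le f$, such that:*

1. *if $\max_\Delta f\le1$, then $\|f-g\|_{L^1}\le\epsilon$;*
2. *if $f$ is mixable, then $\|f-g\|_{L^\infty}\le\epsilon$.*

*Proof.* Put $r:=n-m$. For $t\in[0,1]^r$ define $\zeta(t)\in\Delta_{r+1}$ by
$$
\zeta_i(t):=t_i\prod_{l<i}(1-t_l)\quad(i\le r),\qquad \zeta_{r+1}(t):=\prod_{l\le r}(1-t_l).
$$
Let $P(u,t):=(u_1,\dots,u_{m-1},u_m\zeta(t))$. This map is linear in $u$ and affine in each $t_i$ separately. It takes $\Delta_m\times[0,1]^r$ onto $\Delta$.

For $\xi\in G_k^r$ let $M_\xi(u):=f(P(u,\xi))$, and let $b_\xi$ be the antipolar of the linear antinorm with coefficients $(0,\dots,0,\zeta(\xi))$. Define
$$
g_\xi(p):=M_\xi(p_1,\dots,p_{m-1},b_\xi(p)).
$$
Since $P((p_1,\dots,p_{m-1},b_\xi(p)),\xi)\le p$, we have $g_\xi\le f$. Equality holds at every point $P(u,\xi)$.

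Discard those $\xi$ for which $M_\xi$ vanishes identically; interior grid points remain. Each remaining $g_\xi$ is computed by one gate. Combining them by dual sums with $M(u)=u_1+u_2$ gives a formula of size at most $2(k+1)^r$ for
$$
g(p):=\max\Big\{\sum_\xi g_\xi(p^\xi):p^\xi\ge0,\ \sum_\xi p^\xi=p\Big\}.
$$
Superadditivity gives $g\le f$.

Let $p=P(u,t)$ with $u\in\Delta_m$, and round the coordinates of $t$ independently to obtain $\hat t\in G_k^r$. Then $\mathbb EP(u,\hat t)=p$. Taking $p^\xi=\Pr(\hat t=\xi)\,P(u,\xi)$ yields
$$
0\le f(p)-g(p)\le f(P(u,t))-\mathbb Ef(P(u,\hat t)). \tag{4}
$$

For claim 1, put $\Psi(t):=f(P(u,t))$ and let $\mathcal I_i$ interpolate in the $i$th coordinate. The right side of (4) is
$$
\Psi-\mathcal I_1\cdots\mathcal I_r\Psi=\sum_{i=1}^r(1-\mathcal I_i)\,\mathcal I_1\cdots\mathcal I_{i-1}\Psi .
$$
Each $\mathcal I_1\cdots\mathcal I_{i-1}\Psi$ is concave in $t_i$, with values in $[0,1]$. By Lemma 5 the integral over $[0,1]^r$ is at most $r\pi^2/k^2$. When $p$ is uniform on $\Delta$, the vector $t$ is independent of $u$ and has density $\prod_i(r+1-i)(1-t_i)^{r-i}\le r!$. Hence $\|f-g\|_{L^1}\le r\,r!\,\pi^2/k^2$.

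For claim 2, concavity of $H-f$ allows us to replace $f$ by $H$ on the right of (4). The chain rule gives
$$
H(P(u,t))=H(u)+u_m\sum_{i=1}^rH_2(t_i,1-t_i)\prod_{l<i}(1-t_l).
$$
By independence and Lemma 5, the right side of (4) is at most $r\pi^2/k^2$.

In both cases take $k=\lceil C\epsilon^{-1/2}\rceil$. ∎

## 4 The Cost of Approximating a Loss

We now show that a circuit of cost $W$ is determined to accuracy $\epsilon$ by about $W\epsilon^{-(m-1)/2}$ bits. A general loss needs $\epsilon^{-(n-1)/2}$ bits, and the lower bound follows by comparison.

### 4.1 Closeness Which Survives the Antipolar

Uniform error on the simplex behaves poorly under antipolars, so we use a different measure. For $t\ge0$ let $T_t:=\exp(t\mathbf 1\mathbf 1')$. These matrices are symmetric, entrywise nonnegative and entrywise nondecreasing in $t$, and $T_sT_t=T_{s+t}$. For $p\ge0$,
$$
T_tp=p+\frac{e^{nt}-1}{n}\|p\|_1\mathbf 1\ \ge\ p+t\|p\|_1\mathbf 1 .
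$$
Write $f\sim_tg$ if $f\le g\circ T_t$ and $g\le f\circ T_t$.

**Lemma 7.** *Let $f,g\in\mathcal A_n$.*

1. *If $f\sim_tg$, then $f^\diamond\sim_tg^\diamond$.*
2. *If $f(\mathbf 1)\ge1$, then $f(p)+t\|p\|_1\le f(T_tp)$ for all $p\ge0$.*
3. *If $f\sim_tg$, then $\|f-g\|_{L^1}\le(e^{n^2t}-1)(\|f\|_{L^1}+\|g\|_{L^1})$.*

*Proof.* If $f(p)\ge1$ then $g(T_tp)\ge1$, so $\langle T_tx,p\rangle=\langle x,T_tp\rangle\ge g^\diamond(x)$. Thus $g^\diamond\le f^\diamond\circ T_t$, and claim 1 follows by symmetry. Claim 2 follows from superadditivity and monotonicity.

For claim 3, the map $e^{-nt}T_t$ is a homothety of $\Delta$ into itself with ratio $e^{-nt}$. Hence
$$
\|g\circ T_t\|_{L^1}\le e^{nt}e^{ndt}\|g\|_{L^1}=e^{n^2t}\|g\|_{L^1}.
$$
Now integrate the inequality $(f-g)_+\le g\circ T_t-g$, and add the same bound with $f$ and $g$ exchanged. ∎

### 4.2 Describing One Gate

The next lemma is the key step. It describes a gate to accuracy $\eta$ in $m-1$ of its arguments and to a much finer accuracy $\tau$ in the remaining one. The dependence on $\tau$ is only logarithmic.

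**Lemma 8.** *Let $\tau=2^{-J}\le\eta\le\frac14$ with $J$ an integer, and let $w:=(\tau,5\eta,\dots,5\eta)\in\mathbb R^m$. The antinorms $M\in\mathcal A_m$ with $1/n\le M(\mathbf 1)\le1$ can be partitioned into at most $\exp(CJ^2\eta^{-(m-1)/2})$ classes, so that any $M,M'$ in one class satisfy*
$$
M(u)\le M'(u+n\|u\|_\infty w)\qquad\text{for all }u\ge0. \tag{5}
$$

*Proof.* For $0\le k\le J$ let
$$
V_k:=\{v\in[0,1]^m: M(n2^kv)\ge1\}.
$$
This is a compact convex set containing $\mathbf 1$. Let $\alpha_k$ be the largest multiple of $\tau$ not exceeding $\min_{v\in V_k}v_1$. For $0\le j\le J$ the slab
$$
V_{k,j}:=\{v\in V_k: v_1\le\alpha_k+2^{-j}\}
$$
is nonempty, and $V_{k,0}=V_k$. The stretch $v\mapsto(2^j(v_1-\alpha_k),v_2,\dots,v_m)$ maps $V_{k,j}$ into $[0,1]^m$.

Classify $M$ by the numbers $\alpha_k$ and by the classes, in the sense of Lemma 3, of the $(J+1)^2$ stretched slabs. The number of classes is as stated. Let $M'$ lie in the class of $M$, and mark its sets with primes. We claim that
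$$
\text{for every }v\in V_k\text{ there is }v''\in V'_k\text{ with }v''\le v+w. \tag{6}
$$

Let $j$ be the largest index with $v\in V_{k,j}$. There is $v'\in V'_{k,j}$ with $|v_1'-v_1|\le\eta2^{-j}$ and $|v_i'-v_i|\le\eta$ for $i\ge2$. If $j\ge J-1$, then $\eta2^{-j}\le\tau$ and we take $v''=v'$.

Otherwise $v_1>\alpha_k+2^{-j-1}$. Any $z\in V'_{k,J}$ then satisfies $z_1\le\alpha_k+2^{-j-2}<v_1-2^{-j-2}$. We move a little towards $z$, putting
$$
v'':=(1-4\eta)v'+4\eta z\in V_k'.
$$
Then $v''_1\le v_1+\eta2^{-j}-4\eta2^{-j-2}=v_1$, and $v_i''\le v_i+5\eta$ for $i\ge2$. This proves (6).

To prove (5) we may assume $M(u)=1$, so $\|u\|_\infty\ge1$ by (1). If $\|u\|_\infty\ge1/\tau$, the right side of (5) is at least $M'(n\mathbf 1)\ge1$. Otherwise choose $k\le J$ with $2^k\le\|u\|_\infty<2^{k+1}$. Then $u/(n2^k)\in V_k$, and (6) gives $M'(u+n2^kw)\ge1$. ∎

### 4.3 Describing a Circuit

We spend the fine accuracy on the input of greatest length. A path to the output can then suffer the coarse error only $\log_2\Lambda$ times.

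**Proposition 9.** *Let $W\ge1$ and $0<\epsilon<1$. The antinorms $g$ with $\|g\|_{L^1}\le2$ which are computed by $m$-ary circuits of cost at most $W$ can be partitioned into at most*
$$
\exp\big(CW\epsilon^{-(m-1)/2}\log^2(2W/\epsilon)\big)
$$
*classes of $L^1$-diameter at most $\epsilon$.*

*Proof.* **Normal form.** Fix one circuit for each $g$. By Lemma 1 we can replace dual sums by $M$-sums and antipolars, without changing $N$ or $\Lambda$. Cancel double antipolars. The nodes are now leaves and $M$-sums, and each edge, as well as the output, carries a flag saying whether an antipolar is applied. Reorder the inputs of each gate so that the first has the greatest length. Every other input then has at most half the length of the gate.

Rescale each node to take the value 1 at $\mathbf 1$, absorbing the factors into the gates which use it. Leaves now have coefficients in $\Delta$. By (1), a node has maximum between $1/n$ and $1$ on $\Delta$. Hence every input $f_i$ to a gate, whether flagged or not, satisfies
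$$
1\le f_i(\mathbf 1)\le n .
$$
It follows that every gate has $1/n\le M(\mathbf 1)\le1$. The output is $g=\lambda f$, where $f$ is the last node or its antipolar. Since $\min_yp_y$ has mean $n^{-2}$ on $\Delta$, (1) gives $\lambda\le g(\mathbf 1)\le2n^2$.

**The classes.** First record the graph, with its flags and input orders. There are at most $mN$ leaves and $N\le W$, so there are at most $\exp(CW\log2W)$ possibilities. The graph determines $N$ and $\Lambda$. With a small constant $c$, put
$$
\eta:=c\epsilon/\log_2\Lambda,\qquad \tau=2^{-J}\in\big(\eta/(2N),\ \eta/N\big].
$$
Since $\Lambda\le m^N$, we have $J\le C\log(2W/\epsilon)$. Next record the coefficients of each leaf to within $\tau$, the class of each gate from Lemma 8, and $\lambda$ to within $c\epsilon$. As $N\eta^{-(m-1)/2}\le CW\epsilon^{-(m-1)/2}$, the number of records is as stated.

**Propagation of errors.** Take two circuits with the same record. Consider a node of length $\Lambda_0$, and let $D_0$ be the greatest number of gates on a path ending at it. We claim that its two values are related by $\sim_t$, where
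$$
t=\tau+n^2\big(\tau D_0+5\eta\log_2\Lambda_0\big). \tag{7}
$$

At a leaf, $\langle a,p\rangle\le\langle a',p\rangle+\tau\|p\|_1\le\langle a',T_\tau p\rangle$, and symmetrically.

At a gate, induction and Lemma 7(1) give $f_i\sim_{t_i}f_i'$, where $t_i$ is the value of (7) at the $i$th input node. Let $u:=(f_i(p))_i$, so that $\|u\|_\infty\le n\|p\|_1$. By Lemma 7(2),
$$
u_i+n\|u\|_\infty w_i\le f_i(p)+n^2w_i\|p\|_1\le f_i(T_{n^2w_i}p)\le f_i'(T_{t_i+n^2w_i}p).
$$
We have $t_i+n^2w_i\le t$ for every $i$. For $i=1$ this holds because the input has smaller depth, and for $i\ge2$ because it has at most half the length. Therefore (5) gives
$$
M(f_1(p),\dots,f_m(p))\le M'(f_1'(T_tp),\dots,f_m'(T_tp)).
$$
The reverse comparison is symmetric, and the claim follows.

At the output, $t\le7n^2c\epsilon$. Both $f$ and $f'$ are at most $n$ on $\Delta$. Lemma 7(1) and (3) now give $\|\lambda f-\lambda'f'\|_{L^1}\le\epsilon$ if $c$ is small enough. ∎

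### 4.4 One Loss Which is Hard at Every Scale

**Theorem 10** (Lower bound). *For each $n\ge3$ there is a mixable $f\in\mathcal A_n$, with $\max_\Delta f\le1$ and a strictly proper loss, having the following property. For all $2\le m<n$ and all sufficiently small $\epsilon$, every $m$-ary circuit whose output satisfies $\|f-g\|_{L^1}\le\epsilon$ has*
$$
N(\log_2\Lambda)^{(m-1)/2}\ \ge\ \frac{c\,\epsilon^{-(n-m)/2}}{(\log1/\epsilon)^{n^2+1}} .
$$

*Proof.* Let $I_j:=[\frac1{n(j+1)},\frac1{nj}]$ and $Q_j:=I_j^d\subset X$. For patterns $\sigma^j$ of side $2^j$, to be chosen, put
$$
F(x):=\tfrac14|x|^2+\tfrac12\sum_{j\ge1}\Phi_{I_j,\sigma^j}(x),\qquad f:=1-F .
$$
The cubes $Q_j$ have disjoint interiors. Thus $F$ is continuous, takes values in $[0,\frac12]$, and is smooth away from the origin with Hessian eigenvalues in $[\frac14,\frac34]$. Lemma 4 applies. The restriction of $f$ to $Q_j$ depends only on $\sigma^j$.

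The mesh in (2) is $h_j\asymp j^{-2}2^{-j}$. Changing one entry of $\sigma^j$ changes $f$ by $c_0h_j^{d+2}$ in $L^1(Q_j)$, for a constant $c_0$. By the Varshamov–Gilbert bound, there are at least $\exp(2^{jd}/8)$ patterns at pairwise Hamming distance at least $2^{jd}/4$. The corresponding functions are $4\epsilon_j$-separated in $L^1(Q_j)$, where
$$
\epsilon_j:=c_0h_j^{d+2}2^{jd}/16\ \asymp\ j^{-2(d+2)}4^{-j}.
$$

Set $W_{j,m}:=c_12^{jd}\epsilon_j^{(m-1)/2}j^{-2}$. If $c_1$ is small and $j$ is large, Proposition 9 with parameters $W_{j,m}$ and $\epsilon_j$ gives at most $\exp(2^{jd}/16)$ classes. Each class comes within $\epsilon_j$, in $L^1(Q_j)$, of at most one of the separated functions.

There are fewer than $n$ values of $m$. So for all large $j$ we can choose $\sigma^j$ such that, for every $m$, no member of any class is within $\epsilon_j$ of $f$ in $L^1(Q_j)$. Choose the remaining patterns arbitrarily.

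Given a small $\epsilon$, take the largest $j$ with $\epsilon_j\ge\epsilon$. Then $\epsilon_j\le C\epsilon$ and $j\le C\log(1/\epsilon)$. If $\|f-g\|_{L^1}\le\epsilon$ then $\|g\|_{L^1}\le2$, so every $m$-ary circuit for $g$ has cost greater than $W_{j,m}$. Finally $2^j\asymp\epsilon_j^{-1/2}j^{-(d+2)}$, whence
$$
W_{j,m}\ge c\,\epsilon_j^{-(n-m)/2}j^{-d(d+2)-2},
$$
and $d(d+2)+2=n^2+1$. ∎

**Corollary 11.** *For the loss of Theorem 10, in either $L^1$ or $L^\infty$, the least size of an $m$-ary formula with error at most $\epsilon$ lies between*
$$
c\,\epsilon^{-(n-m)/2}(\log1/\epsilon)^{-(n^2+n)}\quad\text{and}\quad C\epsilon^{-(n-m)/2}
$$
*for all small $\epsilon$. Circuits of length $\exp(\epsilon^{-o(1)})$ need size $\epsilon^{-(n-m)/2+o(1)}$. Arbitrary circuits need size at least $\epsilon^{-(n-m)/(m+1)+o(1)}$.*

*Proof.* The upper bound is Theorem 6. For a formula, either $N\ge\epsilon^{-n}$ or $\log_2\Lambda\le\log_2(mN)\le C\log(1/\epsilon)$. For any circuit, $\log_2\Lambda\le N\log_2m$. In each case substitute the bound on $\Lambda$ into Theorem 10. ∎

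## 5 A Smooth Loss Outside the Calculus

The loss of Theorem 10 was selected by counting, and its second derivatives need not extend continuously to the closed simplex. We now give an explicit, infinitely differentiable example which defeats a more generous calculus.

Let $\mathcal G_m$ be the smallest family of antinorms, on any numbers of outcomes, such that:

- it contains all linear antinorms and all antinorms on at most $m$ outcomes;
- it is closed under antipolars;
- it is closed under $\oplus_M$ and $\oplus_M^*$ for every $M\in\mathcal G_m$, of whatever arity.

This family contains the output of every $m$-ary circuit. It also allows intermediate losses on arbitrarily many outcomes, and nonnegative linear changes of variables.

### 5.1 Splitting the Regret

A kernel $S(x,y)$ has *rank at most $R$* if $S(x,y)=\langle a(x),b(y)\rangle$ for some maps $a,b$ into $\mathbb R^R$. We call it *$(N,R)$-split* if it is a sum of $N$ pointwise nonnegative kernels, each of rank at most $R$. We call it *$R$-split* if this holds for some $N$. The latter property is preserved by sums, positive multiples, transposition, and substitutions $S(\alpha(x),\beta(y))$.

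The regret of any $n$-outcome loss is nonnegative and has rank at most $n+1$. For losses in $\mathcal G_m$ more is true.

**Proposition 12.** *If $f\in\mathcal G_m$, then its regret is $(m+1)$-split.*

*Proof.* Define the nonnegative kernel
$$
\Gamma_f(x,p):=\langle x,p\rangle-f^\diamond(x)f(p).
$$
The regret is $\Gamma_f(\ell(q),p)$. It therefore suffices to prove, by induction on the construction of $f$, that $\Gamma_f$ is $(m+1)$-split.

If $f$ has at most $m$ arguments, then $\Gamma_f$ has rank at most $m+1$. If $f=\langle a,\cdot\rangle$, then $\Gamma_f(x,p)=\sum_y(x_y-f^\diamond(x)a_y)p_y$ is a sum of nonnegative kernels of rank at most one. The kernel $\Gamma_{f^\diamond}$ is the transpose of $\Gamma_f$.

Let $f=\oplus_M(f_1,\dots,f_k)$. By Lemma 1, for each $x$ we can choose a decomposition $x=\sum_ix^i$ with $f^\diamond(x)=M^\diamond(\mu(x))$, where $\mu_i(x):=f_i^\diamond(x^i)$. With $u(p):=(f_i(p))_i$ we obtain the chain rule
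$$
\Gamma_f(x,p)=\sum_{i=1}^k\Gamma_{f_i}(x^i,p)+\Gamma_M(\mu(x),u(p)).
$$
Each term on the right is $(m+1)$-split. Dual sums reduce to the cases already treated, by Lemma 1. ∎

### 5.2 Matrices Which Do Not Split

For a pattern $\sigma$ of side $k$ define the nonnegative matrix
$$
D_\sigma(z,z'):=\tfrac12|z-z'|^2+\gamma(\sigma_z-\sigma_{z'}),\qquad z,z'\in[k]^d .
$$

**Lemma 13.** *For every $N$ there is a pattern $\sigma$ such that $D_\sigma$ is not $(N,n)$-split.*

*Proof.* Suppose that all $2^{k^d}$ patterns of side $k$ give $(N,n)$-split matrices. We encode each pattern in $O(k^{d-1})$ bits, which is impossible for large $k$. Constants in this proof may depend on $N$.

**Two bounded factorisations.** The matrix $S:=D_\sigma/(dk^2)$ has entries in $[0,1]$. Write $S=\sum_{j=1}^NS_j$, with $S_j$ nonnegative and of rank at most $n$. By nonnegativity, the entries of each $S_j$ also lie in $[0,1]$.

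Among the rows of $S_j$, choose a basis of the row space of maximal volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. Padding with zeros, we get
$$
S_j(z,z')=\langle a_j(z),b_j(z')\rangle,\qquad a_j(z),\,b_j(z')\in[-1,1]^n .
$$
We also have $S(z,z')=\langle\xi(z),\chi(z')\rangle$, where
$$
\xi(z):=\Big(1,\ \frac zk,\ \frac{\frac12|z|^2+\gamma\sigma_z}{dk^2}\Big),\qquad
\chi(z):=\Big(\frac{\frac12|z|^2-\gamma\sigma_z}{dk^2},\ -\frac z{dk},\ 1\Big).
$$
These vectors have entries in $[-1,1]$ too.

Put $\nu:=d+2+Nn$ and define vectors in $[-1,1]^\nu$ by
$$
\omega(z):=(\xi(z),a_1(z),\dots,a_N(z)),\qquad \upsilon(z):=(\chi(z),-b_1(z),\dots,-b_N(z)).
$$
Let $\Pi$ be the orthogonal projector onto the span of all the $\omega(z)$. The two factorisations agree, so $\Pi\upsilon(z)=0$ for all $z$. Let $K_j\subseteq\mathbb R^n$ be the closed convex cone generated by the $a_j(z)$. Each $b_j(z)$ belongs to its dual cone.

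**The encoding.** Put $\eta:=\gamma/\big(2dk^2(\nu^2+Nn)\big)$. Record the entries of $\Pi$ to within $\eta$. For each $j$ and each facet of $[-1,1]^n$, record whether $K_j$ meets the facet. If it does, record the class of the intersection, at accuracy $\eta$, from Lemma 3. The facets have dimension $d\ge2$, so the number of records is at most
$$
\exp\big(C\log(1/\eta)+C\eta^{-(d-1)/2}\big)\le\exp(Ck^{d-1}).
$$

**The record determines the pattern.** Let $\sigma,\sigma'$ have the same record, and mark the objects belonging to $\sigma'$ with primes. For each $z$,
$$
|\langle\omega(z),\upsilon'(z)\rangle|=|\langle(\Pi-\Pi')\omega(z),\upsilon'(z)\rangle|\le\nu^2\eta .
$$
If $a_j(z)\neq0$, it is a multiple, by a factor at most 1, of a point of $K_j$ on a facet of the cube. So $a_j(z)$ is always within $\eta$ of $K_j'$ in the maximum norm, and $\langle a_j(z),b_j'(z)\rangle\ge-n\eta$. Consequently
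$$
\frac{\gamma(\sigma_z-\sigma'_z)}{dk^2}=\langle\xi(z),\chi'(z)\rangle
=\langle\omega(z),\upsilon'(z)\rangle+\sum_j\langle a_j(z),b_j'(z)\rangle\ \ge\ -\frac{\gamma}{2dk^2}.
$$
Thus $\sigma_z\ge\sigma_z'$, and by symmetry $\sigma=\sigma'$. ∎

### 5.3 The Loss

Multiplying a matrix by a small positive number does not make it easier to split. We can therefore place *every* pattern inside one loss, with amplitudes decaying as quickly as smoothness requires.

List all patterns as $\sigma^1,\sigma^2,\dots$, by increasing side and then lexicographically. The side $k_j$ of $\sigma^j$ is at most $j$. Put
$$
I_j:=\Big[\frac{2\cdot4^{-j}}n,\frac{3\cdot4^{-j}}n\Big],\qquad\kappa_j:=2^{-j^2}.
$$
Let $\theta\colon\mathbb R\to[0,\frac12]$ equal $\kappa_j$ on $I_j$, equal $\kappa_1$ to the right of $I_1$, and vanish on $(-\infty,0]$. On the gap between $I_{j+1}$ and $I_j$, let it rise by a rescaled copy of one fixed monotone $C^\infty$ step which is constant near its ends. Let $\Theta''=\theta$ with $\Theta(0)=\Theta'(0)=0$, and define
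$$
F(x):=\sum_{i=1}^d\Theta(x_i)+\sum_{j\ge1}\kappa_j\Phi_{I_j,\sigma^j}(x),\qquad f_\star:=1-F. \tag{8}
$$

**Theorem 14** (An irreducible loss). *For every $n\ge3$, the function $f_\star$ is the Bayes risk of a strictly proper, mixable loss which is $C^\infty$ on the closed simplex. Its regret is not $n$-split, and hence $f_\star\notin\mathcal G_{n-1}$. In particular*
$$
\mathcal G_2\subsetneq\mathcal G_3\subsetneq\mathcal G_4\subsetneq\cdots .
$$

*Proof.* On the $j$th gap, the derivative of $\theta$ of order $s$ is $O_s(\kappa_j4^{js})$. This decays faster than any power of $4^{-j}$, so $\theta$ is $C^\infty$. The mesh of the $j$th bump term is $h_j\ge4^{-j}/(n(j+1))$. Its derivatives of order $s$ are $O_s(\kappa_jh_j^{2-s})$, which is summable in $j$. Thus $F$ is $C^\infty$ on $\mathbb R^d$, and the loss is $C^\infty$ on $\Delta$.

On $I_j^d$ the Hessian of $F$ has eigenvalues in $[\kappa_j/2,3\kappa_j/2]$. Elsewhere it equals $\operatorname{diag}(\theta(x_i))$. Also $0\le F\le\frac12$ on $X$. So Lemma 4 applies.

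Let $a_j$ be the left end of $I_j$, and put $x_z:=a_j\mathbf 1+h_jz$ for $z\in[k_j]^d$. These points are interior to $X$. On $I_j^d$, the first sum in (8) is $\kappa_j|x|^2/2$ plus an affine function. At $x_z$ the function $\Phi_{I_j,\sigma^j}$ has value $\gamma h_j^2\sigma^j_z$ and zero gradient. Therefore
$$
\mathrm B_F(x_z,x_{z'})=\kappa_jh_j^2\,D_{\sigma^j}(z,z').
$$
If the regret were $(N,n)$-split, then every $D_\sigma$ would be too, with the same $N$. This contradicts Lemma 13. Proposition 12 gives $f_\star\notin\mathcal G_{n-1}$, while $f_\star\in\mathcal A_n\subseteq\mathcal G_n$. ∎

### 5.4 Conic Lifts

The obstruction does not depend on the particular operations of the calculus. A closed convex cone $K$ has a *lift* over $K_1\times\dots\times K_N$ if
$$
K=\pi\big(L\cap(K_1\times\dots\times K_N)\big)
$$
for some linear map $\pi$ and subspace $L$.

We use the factorisation theorem of Gouveia et al. (2013), in the form given by Saunderson (2020, Theorem 3.3). Suppose $K$ is closed, pointed and full-dimensional, and $L$ meets the relative interior of the product. Then there are maps $a_j\colon K\to K_j$ and $b_j\colon K^*\to K_j^*$ with $\langle x,y\rangle=\sum_j\langle a_j(x),b_j(y)\rangle$ on $K\times K^*$.

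**Corollary 15.** *For every $D\ge4$ there is a closed, pointed, full-dimensional convex cone in $\mathbb R^D$ which has no lift over any finite product of closed convex cones of dimension less than $D$.*

*Proof.* Take $n=D-1$ and $K:=\{(p,t):p\ge0,\ 0\le t\le f_\star(p)\}$. Suppose there were such a lift. Replacing the factors by suitable faces, we may assume that $L$ meets the relative interior of the product, and this does not increase their dimensions. By the factorisation theorem, the pairing on $K\times K^*$ is $n$-split. But $(p,f_\star(p))\in K$ and $(\ell(q),-1)\in K^*$, and their pairing is the regret. This contradicts Theorem 14. ∎

The dimension bound cannot be improved, since every cone is a lift of itself.

## 6 Conclusion

We have measured the reach of the calculus of losses. Each increase in the number of outcomes brings losses which nothing smaller generates, and smoothness does not remove them. In approximation, each additional argument allowed to the combining loss saves a factor $\epsilon^{-1/2}$ in worst-case formula size, up to logarithms, and nesting saves no further power of $\epsilon$. The calculus remains a convenient way to design structured losses, but for a general loss it is essentially no better than a table of slices.

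Three questions remain open here. We do not know whether the logarithmic factors in Corollary 11 can be removed. We do not know whether circuits with exponentially long expansions can beat the exponent $(n-m)/2$. Finally, for losses which are not mixable, our upper bound controls only the mean error. Whether the same exponent governs their uniform error is a question about approximating arbitrary convex sets by lower-dimensional ones.
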